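# The Number of Nodes in a Marcinkiewicz–Zygmund Inequality Setting for Spherical Harmonics of One Degree

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ran, Sheng and Wang build zonal translation networks on node sets that they call Marcinkiewicz–Zygmund inequality settings (MZIS). Their conditions are stated for spherical harmonics of one degree at a time. We ask how many nodes on $S^{d-1}$ such conditions require, and we find the exact order for every exponent $2<p<\infty$. With $p_*=2(d-1)/(d-2)$, the order at degree $n$ is $n^{(d-2)p/2}$ for $p<p_*$, $n^{d-1}/\log n$ for $p=p_*$, and $n^{d-1}$ for $p>p_*$. At $p=p_*$ this improves on the best general discretization theorems by a factor $\log n$. We also show that, at this exponent, independent uniform nodes with equal weights have the different sharp order $n^{d-1}/\log\log n$.

**Keywords:** Marcinkiewicz–Zygmund inequality; spherical harmonics; zonal translation network; quadrature rule; random nodes

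**MSC:** 41A17; 33C55; 41A55

## 1. Introduction

Zonal translation networks are a standard model for approximation and learning from spherical data (see e.g. [1,2]). Such a network has one neuron $\phi(x\cdot y)$ for each point $x$ of a node set $\Omega$. Its analysis rests on quadrature rules and Marcinkiewicz–Zygmund (MZ) inequalities for $\Omega$, so the cost of these inequalities determines the width of the network.

Let $d\ge3$, let $\sigma$ be the normalized surface measure on $S^{d-1}$, and let $\|\cdot\|_p$ be the norm of $L^p(\sigma)$. Let $H_m$ be the space of real spherical harmonics of degree exactly $m$. Following Ran, Sheng and Wang [1, Definition 2.1], a finite set $\Omega$ with weights $\mu_x>0$ is an *MZIS of degree $n$ and exponent $p$* if

$$\sum_{x\in\Omega}\mu_xf(x)=\int f\,d\sigma,\qquad f\in H_{3n},\tag{1}$$

$$a\|f\|_p^p\le\sum_{x\in\Omega}\mu_x|f(x)|^p\le b\|f\|_p^p,\qquad f\in H_n,\tag{2}$$

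$$\sum_{x\in\Omega}\mu_x|f(x)|^p\le C\Big(\frac mn\Big)^{d-1}\|f\|_p^p,\qquad f\in H_m,\ m\ge n,\tag{3}$$

with positive constants independent of $n$ and $m$. We use the same exponent in (2) and (3). In [1], inequality (3) is stated for all exponents, and we treat that version in Section 3.3.

The existence of an MZIS is obtained in [1] from results of Mhaskar, Narcowich and Ward [3] and Dai [4]. These results concern all polynomials of degree at most $n$, for which order $n^{d-1}$ nodes are necessary by counting dimensions (see [5] for density conditions). The dimension of $H_n$, however, is only of order $n^{d-2}$. Taking the definition as written, we ask: **how many nodes does an MZ inequality for a single degree need, and does a whole MZIS need more?**

Several related problems have been studied. Bannai, Okuda and Tagami [6] consider quadrature for a single degree. Dai, Prymak, Temlyakov and Tikhonov [7, Section 3.4] show that *exact* discretization on $H_n(S^2)$ is as expensive, in order, as on the worst space of the same dimension. Dai, Feng and Tikhonov [8] prove sharp Nikolskii inequalities for $H_n$.

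The closest upper bounds come from the general theory of sampling discretization, which goes back to work of Bourgain, Lindenstrauss and Milman [9]. Consider an $N$-dimensional space on which $\|f\|_\infty\le\sqrt N\|f\|_2$, as is the case for $H_n$. Its $L^p$ norm can be discretized with constants $1\pm\varepsilon$ by

- $O(N)$ nodes for $1\le p\le2$ (Dai and Kosov [10]);
- $O(N^{p/2})$ nodes for $p>2$ (Pellegrino and Teixeira [11], who also preserve linear constraints, and Dai and Kosov [12]).

If $\|f\|_\infty^p\le\mathcal N\|f\|_p^p$ and $p>2$, then $O(\mathcal N\log\mathcal N(\log\log\mathcal N)^{p-1})$ random nodes suffice (Dai, Kosov and Murasko [13]). For $H_n$ and the exponent

$$p_*=\frac{2(d-1)}{d-2},$$

none of these results gives $o(n^{d-1})$ nodes.

This paper makes two contributions. First, we prove that for $2<p<\infty$ the smallest MZIS has order

$$\Gamma_p(n)=\begin{cases}n^{(d-2)p/2},&2<p<p_*,\\ n^{d-1}/\log n,&p=p_*,\\ n^{d-1},&p>p_*.\end{cases}\tag{4}$$

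The main new case is $p=p_*$. For $p<p_*$, the upper bound for (1) and (2) follows from [11], and the new point is that (3) holds for all $m$ on the same nodes. Second, we determine how many independent uniform nodes are needed for (2) when $2<p\le p_*$. The use of random nodes is suggested in [1, Section 3.4].

The proofs borrow several ideas. Comparison of level sets through covering numbers comes from [9], and the absorption of a logarithm by a sparse random selection goes back to Bourgain [14]. Almost orthogonality of widely separated balls was used by Tao [15], and the passage from an $L^1$ inequality to positive quadrature by duality is from [3]. The main new ingredient is Proposition 2.3, which gains the full factor $\log n$ at many locations simultaneously.

Section 2 collects properties of spherical harmonics, and Section 3 states the main results. Section 4 contains lemmas, and Section 5 proves the theorems and propositions.

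Constants $c,C$ may depend on $d$, the exponents, and an accuracy parameter $\varepsilon$, but never on $n$ or $m$. We write $A\sim B$ for $cB\le A\le CB$. For a measure $\xi$ we write $\xi(f)=\int f\,d\xi$, and $\|\xi\|$ is its total variation.

## 2. Some Properties of Spherical Harmonics of One Degree

### 2.1. Zonal Harmonics

Put $\eta=(d-2)/2$ and $N_m=\dim H_m\sim m^{2\eta}$. Note that $\eta p_*=d-1$ and $p_*\le4$. Let $\theta=\theta(x,y)$ be the geodesic distance and $B(x,\rho)$ the closed cap of radius $\rho$. With the Gegenbauer polynomial $C_m^\eta$, define

$$z_m(x,y)=\frac{C_m^\eta(x\cdot y)}{C_m^\eta(1)},\qquad\langle f,g\rangle_*=N_m\int fg\,d\sigma\quad(f,g\in H_m).$$

By the addition formula, $\langle f,z_m(\cdot,y)\rangle_*=f(y)$ and $\|z_m(\cdot,y)\|_*=1$. Hence

$$\|f\|_\infty\le\|f\|_*\le Cm^\eta\|f\|_p,\qquad f\in H_m,\ p\ge2.\tag{5}$$

Bernstein's inequality gives $|\partial_\theta z_m|\le m$, and $|z_m|$ is invariant under $\theta\mapsto\pi-\theta$. The classical bounds and asymptotics for Jacobi polynomials [16, Theorems 7.32.2 and 8.21.13] give

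$$|z_m|+m^{-1}|\partial_\theta z_m|\le C(1+m\theta)^{-\eta},\qquad0\le\theta\le\pi/2,\tag{6}$$

and, for large $m$,

$$\int_{B(x,\rho)}z_m(x,y)^2\,d\sigma(y)\sim\frac{\rho}{N_m},\qquad\tfrac12m^{-1/2}\le\rho\le1.\tag{7}$$

Laplace's integral expresses $z_m$ as an average of $\zeta^m$, where $\zeta=\cos\theta+is\sin\theta$ and $s\in[-1,1]$ has a distribution independent of $m$. Since $|\zeta|\le1$ and $|\zeta-1|\le\theta$,

$$|z_m-z_l|\le|m-l|\,\theta.\tag{8}$$

**Proposition 2.1.** *For $m\ge2$, $2<p<\infty$ and $g\in H_m$,*

$$\|z_m(\cdot,y)\|_p^p\le\frac C{\Gamma_p(m)},\qquad m^{d-1}\|g\|_{10}^{10}\le C\|g\|_*^{10}.\tag{9}$$

These estimates are standard. A short proof is included in Section 5.

### 2.2. Separated Nodes

We quote an oscillation estimate.

**Proposition 2.2** (see [17, Section 5.3]). *Let $1\le q<\infty$ and $0<\kappa\le1$. If $G$ is $\kappa/l$-separated and $f$ is a spherical polynomial of degree at most $l$, then*

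$$\sum_{x\in G}\Big(\frac\kappa l\Big)^{d-1}\max_{y\in B(x,\kappa/l)}|f(y)-f(x)|^q\le C_{d,q}\,\kappa^q\|f\|_q^q.$$

Integration over disjoint caps then gives, under the same assumptions,

$$\sum_{x\in G}|f(x)|^q\le C_{d,q}(l/\kappa)^{d-1}\|f\|_q^q.\tag{10}$$

Given $p$ and $\varepsilon$, from now on $G$ is a maximal $\kappa/(3n)$-separated set. Let $w_x$ be the measure of the Voronoi region of $x\in G$, and put $w=\sum w_x\delta_x$. For sufficiently small fixed $\kappa=\kappa(d,p,\varepsilon)$ we have $w_x\sim n^{-(d-1)}$, and Proposition 2.2 and (10) give

$$\big|w(|f|^p)-\|f\|_p^p\big|\le\varepsilon\|f\|_p^p,\qquad f\in H_n,\tag{11}$$

$$|w(g)|\le\varepsilon\|g\|_1,\qquad\big|w(|g|)-\|g\|_1\big|\le\varepsilon\|g\|_1,\qquad g\in H_{3n},\tag{12}$$

$$w(|f|^q)\le C(m/n)^{d-1}\|f\|_q^q,\qquad f\in H_m,\ m\ge n,\ 1\le q<\infty.\tag{13}$$

### 2.3. Local Approximation at the Critical Exponent

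Put

$$L=\log n,\qquad\tau=L^{-2d},\qquad R=\tau^{-14}.$$

Fix a maximal $R/n$-separated set $\{c_Q\}$ and an associated Voronoi partition of the sphere. We call its members *cells*. Each cell $Q$ lies in $B(c_Q,R/n)$.

**Proposition 2.3.** *Let $p=p_*$, let $n$ be large, and let $m\ge n$. Suppose $f\in H_m$ and $m^{d-1}\|f\|_p^p\le1$. Then there are functions $g_Q\in H_m$, one for each cell, such that*

$$\sup_Q|f-g_Q|\le\tau,\qquad\sum_Q\|g_Q\|_*^p\le\frac CL.\tag{14}$$

For comparison, (5) gives only $\|f\|_*^p\le C$. The proof is given in Section 5.

## 3. The Number of Nodes

### 3.1. Optimal Nodes

**Theorem 3.1.** *Let $d\ge3$ and $2<p<\infty$.*

*(i) If $n\ge2$ and (2) holds, then $|\Omega|\ge c_{d,p}\,(a/b)\,\Gamma_p(n)$.*

*(ii) For every $\varepsilon\in(0,1)$ there is a constant $C$ such that, for all large $n$, some set $\Omega$ with*

$$|\Omega|\le C\,\Gamma_p(n)$$

*carries positive weights satisfying (1), (2) and (3), with $a=1-\varepsilon$ and $b=1+\varepsilon$. If $p\le p_*$, the weights can be chosen between $(1-\varepsilon)/|\Omega|$ and $(1+\varepsilon)/|\Omega|$.*

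For $1\le p\le2$, inequality (2) requires $N_n$ nodes by counting dimensions, and $O(N_n)$ nodes suffice by [10]. The problem for (2) is therefore settled for every finite $p\ge1$.

**Corollary 3.1.** *Fix $\varepsilon\in(0,1)$. As $n\to\infty$, the least number of nodes satisfying (2) with $a=1-\varepsilon$ and $b=1+\varepsilon$ has order $n^{d-2}$ for $1\le p\le2$, and order $\Gamma_p(n)$ for $2<p<\infty$.*

### 3.2. Random Nodes

**Theorem 3.2.** *Let $\Omega$ consist of $M$ independent points with distribution $\sigma$, each with weight $1/M$.*

*(i) Let $2<p\le p_*$ and $\varepsilon\in(0,1)$. There is a constant $K$ such that, for large $n$, inequality (2) holds with $a=1-\varepsilon$ and $b=1+\varepsilon$ with probability at least $1-1/n$, provided that*

$$M\ge Kn^{(d-2)p/2}\quad\text{if }p<p_*,\qquad M\ge\frac{Kn^{d-1}}{\log\log n}\quad\text{if }p=p_*.$$

*(ii) If $p=p_*$ and $M=o(n^{d-1}/\log\log n)$, then the smallest possible ratio $b/a$ in (2) tends to infinity in probability.*

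Both theorems are proved in Section 5.

### 3.3. Conclusion and Discussion

(1) On $S^2$, the $L^4$ norm of every harmonic of degree $n$ is determined to any fixed relative accuracy by $O(n^2/\log n)$ values. Almost all caps of radius $1/n$ then contain no node.

(2) Independent nodes with equal weights have optimal order for $2<p<p_*$. At $p_*$ they lose a factor of exact order $\log n/\log\log n$, because they form small clusters.

(3) If (3) is also imposed for some exponent $q>p_*$, testing it on $z_n(\cdot,x)$ gives $\mu_x\le Cn^{-(d-1)}$. Since $\sum\mu_x\ge a$ by (23) below, the smallest MZIS in the version with all exponents has order $n^{d-1}$.

(4) For $1\le p\le2$, we do not decide whether (1) and (3) can be added to (2) with $O(n^{d-2})$ nodes. We also do not optimize the dependence on $\varepsilon$.

## 4. Some Lemmas

The first two lemmas are used to prove Proposition 2.3.

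**Lemma 4.1.** *Fix $C_0$, let $n$ be large, and let $m\ge n$. Let $Q_1,\dots,Q_J$ be cells with centers $c_j$ and mutual distances at least $R/n$, where $J\le C_0\tau^{-4}$. Let $\omega_j$ be a signed measure on $\overline{Q_j}$ with*

$$\|\omega_j\|\le C_0/\tau,\qquad\iint z_m\,d\omega_j\,d\omega_j=1.$$

*Then, for $f\in H_m$ and $n^{-1/2}\le\rho\le1/2$,*

$$\sum_j\omega_j(f)^2\le\frac{CN_m}\rho\int_{\bigcup_jB(c_j,2\rho)}f^2\,d\sigma.$$

**Proof.** Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put $\psi(x,y)=\chi(\theta(x,y)/\rho)z_m(x,y)$. By (7), both numbers

$$A_1=\int\psi(x,y)z_m(x,y)\,d\sigma(y),\qquad A_2=\int\psi(x,y)^2\,d\sigma(y)$$

have order $\rho/N_m$. The Funk–Hecke formula gives $\int\psi(x,y)f(y)\,d\sigma(y)=A_1f(x)$ and

$$\Psi(x,x'):=A_2^{-1}\int\psi(x,y)\psi(x',y)\,d\sigma(y)=\sum_{l\ge0}\alpha_lz_l(x,x').$$

Here $A_2\alpha_l$ is the squared $L^2$ norm of the projection of $\psi(x,\cdot)$ onto $H_l$. Thus $\alpha_l\ge0$ and $\sum\alpha_l=1$.

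Let $\Delta$ be the Laplace–Beltrami operator. The function $(\Delta+m(m+d-2))\psi(x,\cdot)$ is supported where $\rho/2\le\theta\le\rho$. By (6) it is bounded by $C(m/\rho)(m\rho)^{-\eta}$, so its squared $L^2$ norm is at most $C(m/\rho)^2A_2$. The eigenvalues of degrees $l$ and $m$ differ by at least $m|l-m|$. Therefore

$$\sum_l\alpha_l(l-m)^2\le C\rho^{-2}\le Cn.$$

In particular, $\sum_{l<m/2}\alpha_l\le C/n$. Using (6), (8), and the fact that $\Psi=0$ for $\theta>1$, we obtain

$$|\Psi-z_m|\le C\sqrt n\,\theta,\qquad|\Psi|\le C(1+n\theta)^{-1/2}+C/n.\tag{15}$$

Set $u_j=A_2^{-1/2}\int\psi(x,\cdot)\,d\omega_j(x)$. This function is supported in $B(c_j,2\rho)$, and

$$\int u_ju_k\,d\sigma=\iint\Psi\,d\omega_j\,d\omega_k.$$

By (15), the diagonal entries of this Gram matrix are $1+O(\tau^{-2}Rn^{-1/2})$. In each row, the absolute values of the other entries sum to at most $C\tau^{-6}(R^{-1/2}+n^{-1})=o(1)$. The matrix therefore has norm at most $2$, and

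$$\frac{A_1^2}{A_2}\sum_j\omega_j(f)^2=\sum_j\Big(\int fu_j\,d\sigma\Big)^2\le2\int_{\bigcup_jB(c_j,2\rho)}f^2\,d\sigma.\qquad\square$$

**Lemma 4.2.** *Let $p=p_*$, let $n$ be large, and let $J\le n^{1/50}$. Suppose that points $c_1,\dots,c_J$, positive numbers $e_1,\dots,e_J$ and a function $F\in L^p(\sigma)$ satisfy*

$$\sum_{j\in T}e_j^2\le\frac1\rho\int_{\bigcup_{j\in T}B(c_j,2\rho)}F^2\,d\sigma\tag{16}$$

*for every $T\subset\{1,\dots,J\}$ and every $\rho\in[n^{-1/2},1/2]$. Then $\sum_je_j^p\le C\|F\|_p^p/L$.*

**Proof.** Discard the indices with $e_j^p<J^{-1}\max_ke_k^p$. This at most halves the sum. Let $\Sigma$ be the remaining sum, and put $\beta_j=e_j^{p-2}$. Then $\beta_j^{d-1}=e_j^p$ and $\max\beta_j/\min\beta_j\le J$. For integers $i\ge0$, define

$$\rho_i=8^in^{-1/2},\qquad\beta_j(i)=\max\{\beta_k:\theta(c_j,c_k)\le\rho_i\}.$$

Call $i$ *regular for $j$* if $\beta_j(i')\le2^{i'-i}\beta_j(i)$ for all $i'\ge i$.

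For each $j$, at most $\log_2J$ indices are irregular. To see this, take the first irregular $i$ and an $i'>i$ for which the inequality fails. Record the interval $[i,i')$, and repeat with the first irregular index that is at least $i'$. The recorded intervals are disjoint and cover the irregular indices. Across an interval of length $s$, the nondecreasing function $\beta_j(\cdot)$ grows by a factor greater than $2^s$. Their total length is thus at most $\log_2J$.

Let $I=\lfloor L/10\rfloor$. For $0\le i<I$ we have $\rho_i\le1/2$, and each $j$ has at least $I/2$ regular indices in this range. Put

$$W_i(x)=\rho_i^{-1}\max\{\beta_j(i):i\text{ is regular for }j,\ x\in B(c_j,2\rho_i)\},\qquad W=\sum_{i<I}W_i,$$

where an empty maximum is zero. Apply (16) to $T=\{j:i\text{ is regular for }j,\ \beta_j>s\}$, integrate over $s>0$, and sum over $i$. Since $2/p+1/(d-1)=1$, this gives

$$\frac I2\,\Sigma\le\int F^2W\,d\sigma\le\|F\|_p^2\|W\|_{d-1}.\tag{17}$$

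Fix $x$ with $W(x)>0$. Let $i$ be the first index with $W_i(x)>0$, and let $j$ attain the maximum defining $W_i(x)$. Suppose $i'>i$ and $x\in B(c_{j'},2\rho_{i'})$. Then $B(c_{j'},\rho_{i'})\subset B(c_j,\rho_{i'+1})$, so

$$\beta_{j'}(i')\le\beta_j(i'+1)\le2^{i'+1-i}\beta_j(i).$$

Hence $W_{i'}(x)\le2\cdot4^{i-i'}W_i(x)$, and $W(x)\le2W_i(x)$. Also, $\beta_j(i)=\beta_k$ for some $k$ with $\theta(x,c_k)\le3\rho_i$. It follows that

$$W(x)\le8\max_k\frac{\beta_k}{\theta(x,c_k)+n^{-1/2}},\qquad\int W^{d-1}d\sigma\le CL\sum_k\beta_k^{d-1}=CL\Sigma.$$

Substitution in (17) gives $(L\Sigma)^{2/p}\le C\|F\|_p^2$. $\square$

For the remaining lemmas, fix $2<p\le p_*$ and $0<\varepsilon\le1/100$. Put $r=1+p/2$, so that $2<r<p$. We treat two settings together:

- **(D)** $X=G$, the measure $w$ is that of Section 2.2, and $\mathcal M=\{n,n+1,\dots\}$;
- **(U)** $X=S^{d-1}$, $w=\sigma$, and $\mathcal M=\{n\}$.

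Let $\mathcal F=\bigcup_{m\in\mathcal M}\{g\in H_m:\|g\|_*\le1\}$. By (9) and (13), in both settings

$$w\{|g|>t\}\le Cn^{-(d-1)}t^{-10},\qquad g\in\mathcal F.\tag{18}$$

Write $\varphi(s)=e^s-1-s$. A random measure $\xi$ on $X$ is a *$\lambda$-sample* if its mean $\nu=\mathbb E\xi$ satisfies $(1+\varepsilon)^{-1}\lambda w\le\nu\le(1+\varepsilon)\lambda w$ and

$$\log\mathbb Ee^{\xi(u)-\nu(u)}\le10\,\nu(\varphi(u))\quad\text{for all bounded measurable }u\ge-1.\tag{19}$$

In (D), one example is $\sum\xi_x\delta_x$ with independent Bernoulli variables of means $\lambda w_x\le1$. In (U), the counting measure of $M$ independent uniform points is an $M$-sample. In both examples, $1+s\le e^s$ gives (19) with $1$ in place of $10$.

Given $\lambda$, we call $\xi$ *$h$-balanced on $V\subset X$* if, for both orderings $(\xi_1,\xi_2)$ of the pair $(\xi,\lambda w)$,

$$\xi_1\big(V\cap\{|g|>(1+\varepsilon)t\}\big)\le(1+\varepsilon)^2\xi_2\big(V\cap\{|g|>t\}\big)+h\Big(\frac{\|g\|_*}t\Big)^r\mathbf 1_{\{t<\|g\|_*\}}\tag{20}$$

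for all $t>0$, $m\in\mathcal M$ and $g\in H_m$.

**Lemma 4.3.** *Let $V\subset X$ have diameter at most $D/n$, where $D\ge2$. For $0<t\le1$, the class $\mathcal F$ has a $t$-net in the uniform norm on $V$ with at most $\exp(Ct^{-2}\log(D/t))$ elements.*

**Proof.** After splitting $V$ into boundedly many pieces, we may assume that its diameter is at most $\pi/2$. Let $g\in\mathcal F\cap H_m$. We run the perceptron iteration, starting from $\tilde g=0$. If $|(g-\tilde g)(y)|>t$ at some $y\in V$, add $\pm tz_m(\cdot,y)$ to $\tilde g$, using the sign of $(g-\tilde g)(y)$. Each step lowers $\|g-\tilde g\|_*^2$ by at least $t^2$. After at most $t^{-2}$ steps, $|g-\tilde g|\le t$ on $V$.

It suffices to find a $t^2$-net of size $(D/t)^C$ for the functions $z_m(\cdot,y)$, $m\in\mathcal M$, $y\in V$. Replacing the summands of $\tilde g$ by members of this net gives a $2t$-net for $\mathcal F$ of the required size, and we then replace $t$ by $t/2$.

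In (U), move $y$ to a $t^2/n$-net of $V$. In (D), there are at most $CD^{d-1}$ choices of $y$. If $m\ge Cnt^{-2/\eta}$, then (6) and the separation of $G$ show that $z_m(\cdot,y)$ is within $t^2$ of the indicator of $\{y\}$ on $V$. The other degrees lie in at most $CDt^{-2-2/\eta}$ intervals of length $t^2n/D$. By (8), one degree from each interval suffices. $\square$

**Lemma 4.4.** *Let $V$ and $D$ be as in Lemma 4.3, and let $\xi$ be a $\lambda$-sample.*

*(i) With probability at least $1-1/D$, $\xi$ is $(C\log D)$-balanced on $V$.*

*(ii) Suppose $h\ge1$, $\gamma>0$ and $\lambda\le hD^{-\gamma}n^{d-1}$. With probability at least $1-D^{-h}$, $\xi$ is $C_\gamma h$-balanced on $V$.*

**Proof.** By homogeneity and (5), we need only consider $\|g\|_*=1$ and $2^{-k}\le t<2^{1-k}$ with $k\ge1$. Put $\zeta=\varepsilon2^{-k}/4$. Choose $\tilde g$ within $\zeta$ of $g$ from the net of Lemma 4.3, and an integer $j$ with $t+\zeta\le j\zeta\le t+2\zeta$. The set $E=\{x\in V:|\tilde g(x)|>j\zeta\}$ satisfies

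$$V\cap\{|g|>(1+\varepsilon)t\}\subset E\subset V\cap\{|g|>t\}.$$

Let $\mathcal E_k$ be the deterministic family of all sets obtained in this way. Then $\log|\mathcal E_k|\le Ck4^k\log D$. Put $v_k=C_1hk4^k\log D$, with $h=1$ in part (i). For a large enough constant $C_1$,

$$\sum_{k\ge1}2|\mathcal E_k|e^{-v_k}\le D^{-h}.$$

We may therefore exclude an event of probability $2e^{-v_k}$ for each $E\in\mathcal E_k$.

Apply (19) and Markov's inequality with $u=\pm(\varepsilon/20)\mathbf 1_E$. Outside an event of probability $2e^{-v_k}$,

$$|\xi(E)-\nu(E)|\le\tfrac\varepsilon2\nu(E)+20v_k/\varepsilon.$$

Thus $\xi_1(E)\le(1+\varepsilon)^2\xi_2(E)+Cv_k$ for both orderings. Since $r>2$, we have $k^24^k\le Ct^{-r}$. This proves (i). It also proves (ii) for those $k$ with $2^{10k}\ge D^{\gamma/2}$, because then $\log D\le C_\gamma k$.

For the other $k$, (18) gives $\lambda w(E)+\nu(E)\le ChD^{-\gamma/2}$. In this case use $u=s\mathbf 1_E$ with $s=\frac\gamma2\log D$. By (19),

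$$\log\mathbb Ee^{s\xi(E)}\le10e^s\nu(E)\le Ch.$$

Outside an event of probability $e^{-v_k}$, we obtain $\xi(E)\le(Ch+v_k)/s\le C_\gamma hk4^k$. Both $\xi(E)$ and $\lambda w(E)$ are then at most $C_\gamma ht^{-r}$, which proves (20). $\square$

At the optimal density, an independent sample need not be balanced on every cell. The next lemma lets us impose this property by conditioning, although the event on which we condition may be very unlikely.

**Lemma 4.5.** *In (D), let $\xi_x$ be independent Bernoulli variables of means $\lambda w_x\le1$. For each cell $Q$, let $\mathcal G_Q$ be an event determined by $(\xi_x)_{x\in Q\cap G}$, with*

$$\mathbb P(\mathcal G_Q^c)\le\tfrac\varepsilon2\min_{x\in G}\lambda w_x.$$

*Then, conditionally on $\bigcap_Q\mathcal G_Q$, the measure $\xi=\sum\xi_x\delta_x$ is a $\lambda$-sample whose restrictions to distinct cells are independent.*

**Proof.** The conditional law is a product over the cells. Denote its expectation by $\mathbb E'$, and put $\nu=\mathbb E'\xi$. For $x\in Q$ we have $|\mathbb E'\xi_x-\lambda w_x|\le\mathbb P(\mathcal G_Q^c)$, which gives the required bounds on $\nu$.

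Fix $u\ge-1$ and a cell $Q$. Set

$$Y=(\xi-\lambda w)(u\mathbf 1_Q),\qquad\Lambda=\lambda w(\varphi(u)\mathbf 1_Q).$$

Then $\mathbb EY=0$ and $\mathbb Ee^Y\le e^\Lambda$. Also $\mathbb EY^2\le3\Lambda$, because $s^2\le3\varphi(s)$ for $s\ge-1$. On this one cell, the conditional law has density at most $2$ with respect to the original law. If $\Lambda\le1$, then $\log s\le s-1$ and $\varphi\ge0$ give

$$\log\mathbb E'e^Y-\mathbb E'Y\le\mathbb E'\varphi(Y)\le2\mathbb E\varphi(Y)\le2(e^\Lambda-1)\le4\Lambda.$$

If $\Lambda>1$, the left side is at most $\log2+\Lambda+\sqrt{6\Lambda}\le5\Lambda$. Summing over the cells and using $\lambda w\le2\nu$ proves (19). $\square$

**Lemma 4.6.** *Fix $C_0$, let $h\ge1$, and let $n$ be large. Assume one of the following:*

*(a) $p<p_*$, and $\xi$ is $C_0h$-balanced on $X$;*

*(b) $p=p_*$, and $\xi$ is $C_0L$-balanced on $X$ and $C_0h$-balanced on $Q\cap X$ for every cell $Q$.*

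*Then, for both orderings of $(\xi,\lambda w)$ and all $f\in H_m$, $m\in\mathcal M$,*

$$\xi_1(|f|^p)\le(1+\varepsilon)^{3p+2}\xi_2(|f|^p)+Ch\,\Gamma_p(n)\Big(\frac mn\Big)^{d-1}\|f\|_p^p.\tag{21}$$

**Proof.** In case (a), take $g=f$ in (20) and integrate against $pt^{p-1}dt$. Since $r<p$, the error is at most $Ch\|f\|_*^p\le Chm^{\eta p}\|f\|_p^p$. This proves (21), because $\eta p<d-1$.

In case (b), normalize $m^{d-1}\|f\|_p^p=1$, so that $\|f\|_*\le C$. We have

$$\xi_1(|f|^p)=(1+\varepsilon)^{3p}\int_0^\infty pt^{p-1}\xi_1\{|f|>(1+\varepsilon)^3t\}\,dt.$$

For $t\le\tau/\varepsilon$, use (20) on $X$. Since $p-r=1/(d-2)$, the integrated error is at most $CL\tau^{p-r}\le C/L$.

For $t>\tau/\varepsilon$, take the functions $g_Q$ of Proposition 2.3. Within $Q$,

$$\{|f|>(1+\varepsilon)^3t\}\subset\{|g_Q|>(1+\varepsilon)^2t\},\qquad\{|g_Q|>(1+\varepsilon)t\}\subset\{|f|>t\}.$$

Apply (20) on $Q\cap X$ to $g_Q$ at level $(1+\varepsilon)t$, and sum over $Q$. By (14), the integrated error is at most $Ch\sum_Q\|g_Q\|_*^p\le Ch/L$. Under our normalization, this is the last term of (21). $\square$

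**Lemma 4.7.** *In (D), let $\xi=\sum\xi_x\delta_x$ be a $\lambda$-sample with $\xi_x\in\{0,1\}$, whose restrictions to distinct cells are independent. Suppose $\lambda\ge n^{d-2+\gamma}$ for a fixed $\gamma>0$. Then, with probability $1-o(1)$,*

$$|\xi(g)|\le8\varepsilon\,\xi(|g|),\qquad g\in H_{3n}.\tag{22}$$

**Proof.** Split $G$ into at most $CR^{d-1}$ classes, each containing at most one point of any cell. Within a class $G'$, the variables $\xi_x$ are independent. Let $\Phi(s)$ be either $s$ or $|s|$, and let $s_x$ be independent random signs. Below, suprema are over $g\in H_{3n}$ with $\|g\|_1\le1$. Symmetrization and contraction [18, Lemma 6.3 and Theorem 4.12], followed by the reproducing formula, give

$$\mathbb E\sup_g\Big|\sum_{x\in G'}(\xi_x-\mathbb E\xi_x)\Phi(g(x))\Big|\le4N_{3n}\,\mathbb E\Big\|\sum_{x\in G'}s_x\xi_xz_{3n}(x,\cdot)\Big\|_\infty.$$

The uniform norm is at most twice the maximum over a $1/(6n)$-net, which has $O(n^{d-1})$ points. At each point the summands are independent, centered and bounded by $1$. Their total variance is at most $C\lambda/N_{3n}$, by (13) with $q=2$. Bernstein's tail inequality bounds the last expectation by $C(\sqrt{\lambda L/N_{3n}}+L)$. Summing over the classes,

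$$\mathbb E\sup_g|(\xi-\nu)(\Phi(g))|\le CR^{d-1}\big(\sqrt{\lambda LN_{3n}}+LN_{3n}\big)=o(\lambda).$$

With probability $1-o(1)$, both suprema are therefore at most $\varepsilon\lambda$. Now (12) gives $|\xi(g)|\le4\varepsilon\lambda\|g\|_1$ and $\xi(|g|)\ge\lambda\|g\|_1/2$. $\square$

## 5. Proofs of the Theorems and Propositions

**Proof of Proposition 2.1.** By (6) and symmetry,

$$\|z_m(\cdot,y)\|_p^p\le C\int_0^{\pi/2}(1+m\theta)^{-\eta p}\theta^{d-2}\,d\theta\le C/\Gamma_p(m).$$

The orthogonal projection $P$ onto $H_m$ has kernel $N_mz_m$. Since $P=PP^*$ and $5>p_*$, Young's inequality gives

$$\|P\|_{2\to10}^2=\|P\|_{10/9\to10}\le N_m\|z_m(\cdot,y)\|_5\le CN_mm^{-(d-1)/5}.$$

This is the second estimate in (9). $\square$

**Proof of Proposition 2.3.** Fix a cell $Q$. For a signed measure $\omega$ on $\overline Q$, write $g_\omega=\int z_m(\cdot,y)\,d\omega(y)$. By weak-* compactness, some $\omega$ minimizes

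$$\tfrac12\|f-g_\omega\|_*^2+\tau\|\omega\|.$$

Put $g_Q=g_\omega$ and $e_Q=\|g_Q\|_*$. Perturbing $\omega$ by small multiples of $\delta_y$ shows that $|f-g_Q|\le\tau$ on $\overline Q$. Perturbing it by small multiples of $\omega$ shows that $\omega(f)=e_Q^2+\tau\|\omega\|$.

If $e_Q>0$, set $\omega_Q=\omega/e_Q$. Then $\iint z_m\,d\omega_Q\,d\omega_Q=1$, and by (5),

$$e_Q+\tau\|\omega_Q\|=\omega_Q(f)\le\|f\|_*\le C.$$

It follows that $e_Q\le\omega_Q(f)$, that $\|\omega_Q\|\le C/\tau$, and that $|f|>\tau$ somewhere on $\overline Q$.

Color the cells with boundedly many colors, so that centers of the same color are more than $3R/n$ apart. Let $Q_1,\dots,Q_J$ be the cells of one color with $e_Q>0$. Their mutual distances are at least $R/n$. Choose a point with $|f|>\tau$ in each closure. Applying (10) to these points gives $J\tau^p\le C$, so $J\le C\tau^{-4}\le n^{1/50}$.

Lemma 4.1 applies to every subfamily of these cells. It yields (16) with $e_j=e_{Q_j}$ and $F=\sqrt{CN_m}\,f$. By Lemma 4.2,

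$$\sum_je_{Q_j}^p\le\frac CL\,m^{\eta p}\|f\|_p^p\le\frac CL.$$

Summing over the colors completes the proof. $\square$

**Proof of Theorem 3.1.** *Proof of (i).* Apply (2) to $z_n(\cdot,y)$ and integrate over $y$. This gives

$$a\le\sum_{x\in\Omega}\mu_x\le b.\tag{23}$$

Applying the upper inequality in (2) to $z_n(\cdot,x)$ gives $\mu_x\le Cb/\Gamma_p(n)$, by (9). These two estimates prove (i).

*Proof of (ii).* We may assume that $\varepsilon\le1/100$. It suffices to obtain errors $O(\varepsilon)$ with implied constants depending only on $p$.

First let $p\le p_*$. We work in (D) with $\lambda=K\Gamma_p(n)$, where $K\ge1$ will be chosen below. The constants $C$ do not depend on $K$, although the required lower bound on $n$ does. For large $n$ we have $\lambda w_x\le1$. Let $\xi$ be the independent Bernoulli sample.

If $p<p_*$, apply Lemma 4.4(ii) with $V=G$, $D=\pi n$, $h=1$ and $\gamma=(d-1-\eta p)/2$. Hypothesis (a) of Lemma 4.6 then holds with probability $1-o(1)$.

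If $p=p_*$, apply Lemma 4.4(ii) on each set $Q\cap G$ with

$$D=2R,\qquad\gamma=\frac1{56d},\tag{24}$$

and $h=1$. This is allowed for large $n$, since $KD^\gamma\le2K\sqrt L\le L$. The event $\mathcal G_Q$ that $\xi$ is $C_\gamma$-balanced on $Q\cap G$ thus fails with probability at most $L^{-28d}$. Since $\lambda w_x\ge c/L$, Lemma 4.5 applies. Replace the law of $\xi$ by its conditional law given $\bigcap_Q\mathcal G_Q$. Then $\xi$ is balanced on every cell and is still a $\lambda$-sample. By Lemma 4.4(i) with $D=\pi n$, it is also $CL$-balanced on $G$ with probability $1-o(1)$. This is hypothesis (b) of Lemma 4.6.

In both cases Lemma 4.7 applies. We can therefore fix a realization satisfying (22) and also (21) with $h=1$. Choose $K$ so that the constant in (21) satisfies $C/K\le\varepsilon$. After division by $\lambda$, estimates (11), (13) and (21) show that $\xi/\lambda$ satisfies (3), and satisfies (2) with $a,b=1+O(\varepsilon)$.

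Let $\Omega$ be the support of $\xi$. By (22), the functional $g\mapsto\xi(g)$ has norm at most $8\varepsilon$ on the subspace $H_{3n}|_\Omega$ of $L^1(\xi)$. The Hahn–Banach theorem gives a function $v$ on $\Omega$ such that $|v|\le8\varepsilon$ and $\xi(g)=\xi(vg)$ for $g\in H_{3n}$. Define

$$\mu=\lambda^{-1}(1-v)\,\xi.$$

The weights are positive, and $\mu(g)=0=\int g\,d\sigma$ for $g\in H_{3n}$. This is (1). Inequalities (2) and (3) persist, with $a,b=1+O(\varepsilon)$. Every weight equals $(1+O(\varepsilon))/\lambda$, so (23) gives $|\Omega|=(1+O(\varepsilon))\lambda$. This proves the assertions about the size and the weights.

Finally, if $p>p_*$, take $\xi=w$ and $\lambda=1$. Estimates (11)–(13) give (2), (3) and (22), and the same correction gives (1). Here $|\Omega|=|G|\le Cn^{d-1}$. $\square$

**Proof of Theorem 3.2.** *Proof of (i).* Work in (U), with $\xi$ the counting measure of the sample and $\lambda=M$. Put $h=M/(K\Gamma_p(n))\ge1$.

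If $p<p_*$, use Lemma 4.4(ii) with $D=\pi n$ and $\gamma=(d-1-\eta p)/2$. It gives hypothesis (a) of Lemma 4.6 with probability at least $1-1/n$.

If $p=p_*$, then $h\ge L/\log L$. Use Lemma 4.4(ii) on each cell with the parameters (24). The failure probability for one cell is at most $D^{-h}\le n^{-28d}$, and for large $n$ there are at most $n^{d-1}$ cells. Lemma 4.4(i) on the whole sphere has failure probability at most $1/(\pi n)$. Hence hypothesis (b) holds with probability at least $1-1/n$.

In either case, divide (21) by $M$. Its last term becomes $(C/K)\|f\|_p^p$. Taking $K$ large gives (2) with $a,b=1+O(\varepsilon)$, which suffices.

*Proof of (ii).* By (23), $a\le1$. Suppose that a cap $B(y,1/(2n))$ contains $k$ sample points. On this cap $z_n(\cdot,y)\ge1/2$, so (2) and (9) give

$$b\ge\frac{ck\,n^{d-1}}{ML}.\tag{25}$$

If $M\le n^{d-1}/L^2$, then $k=1$ already gives $b\ge cL$.

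Otherwise, for large $n$, we have $n^{d-1}/L^2<M\le n^{d-1}$. Take at least $cn^{d-1}$ disjoint caps of radius $1/(2n)$. Each has measure $s\sim n^{-(d-1)}$. Put $k=\lfloor L/(4\log L)\rfloor$. A given cap contains at least $k$ sample points with probability at least

$$\binom Mks^k(1-s)^M\ge c\Big(\frac{Ms}k\Big)^k\ge cL^{-4k}\ge\frac cn.$$

For multinomial counts, the probability that all are less than $k$ is at most the product of the individual probabilities [19]. Thus some cap contains at least $k$ points, except with probability at most $\exp(-cn^{d-2})$. By (25), $b\ge cn^{d-1}/(M\log\log n)$.

In both cases, with probability tending to one,

$$\frac ba\ge c\min\Big\{\log n,\ \frac{n^{d-1}}{M\log\log n}\Big\},$$

and the right side tends to infinity. $\square$
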